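# Pre-scheduled residual projection: a logarithmic limit on acceleration by varying the weights

Claude

*Autonomous unpublished manuscript*

Parallel residual projection (PRP) solves a linear inverse problem by sharing the residual among $p$ agents in fixed proportions. With the best proportions and exact sub-problem solves, the error contracts by a factor $1-\lambda$ per stage. We ask how much is gained when the proportions follow a schedule that may depend on the matrix, but not on the right-hand side or the iterates. The answer is set by the relative tolerance $\eta$ of the sub-problems. No schedule guarantees a relative error below $(\eta/2)^{k\lambda}$ after $k$ stages, or below $\eta^{k\lambda}$ if complex right-hand sides are allowed. For every $p\ge3$, we construct nonsingular problems with arbitrarily small $\lambda$ on which the guaranteed rate, divided by $\lambda$, comes arbitrarily close to $\log(1/\eta)$ or exceeds it. With two agents the best rate is only $2\lambda(1-\eta)/(1+\eta)+O(\lambda^2)$. When the sole inexactness is a common relaxation factor in a real interval, we determine the extremal rate exactly for every $p\ge3$. It is given by a complete elliptic integral.

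## Background

Miao, Narayanan and Li [1] introduced the PRP for the linear inverse problem (LIP)

$$Ax=b,\qquad A=[A_1,\dots,A_p]\in\mathbb R^{m\times n}.\tag{1}$$

At each stage, agent $i$ receives a fraction $w_i$ of the residual and fits it with the columns of $A_i$, using any solver. The unexplained parts are added and shared out again. The weights in [1] are constant, and the authors observe that their choice affects the speed by a constant factor.

Nothing in the protocol requires constant weights. Varying them costs no additional communication, and it includes every ordering of block Gauss–Seidel as a special case. *Is the gain still a constant factor when the weights are scheduled, and how does it depend on the accuracy of the agents?*

Exact rates are known for simultaneous projections [2], for two alternating projections [3], and for successive over-relaxation (SOR) on consistently ordered matrices [4]. Random orders have well-known upper bounds on the error [5–7]. The cyclic order can be much slower than a random one [8], and it is faster on certain structured problems [9]. Yu and Diakonikolas [10] recently characterized its worst-case error and compared it with random sampling. These results concern particular rules for selecting the blocks.

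Two results from quantum information theory apply to arbitrary orders. The quantum union bound [11,12] implies that $k$ exact single-agent stages leave a worst-case relative error of at least $(1-k\lambda)/(1+k\lambda)$, with $\lambda$ as in (3) below. This says nothing after $1/\lambda$ stages. The multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [13] bounds arbitrarily long products from below, but inserts complex phases. It therefore does not bound a real iteration, nor does it say whether a fixed number of agents can approach the bound on an ill-conditioned problem.

In this work, we prove a lower bound for real iterations of any length and identify its sharp constant for relaxed solves. We then show that three agents can approach the extremal rates as $\lambda\to0$, whereas two agents gain at most a factor of two in that limit. The lower bound adapts the interpolation argument of [13]. The construction uses a device from the work of Paszkiewicz, Kopecká and Müller on divergent products of projections [14–16].

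## Methods

Let $V_i\neq\{0\}$ be the range of $A_i$, let $P_i$ be the orthogonal projection onto $V_i$, and put $Q_i=I-P_i$. All operators act on $H=V_1+\dots+V_p$, and all norms are Euclidean or spectral.

A *schedule* is a sequence of probability vectors $w^{(1)},w^{(2)},\dots\in\mathbb R^p$. It may depend on $A$, the partition and the tolerance, but it is fixed before $b$ is given. The first stage shares out $b$ according to $w^{(1)}$.

Let $r^{(j)}\in H$ be the residual after stage $j$ minus the least-squares residual. An agent works to *tolerance* $\eta\in[0,1)$ if it reduces the removable part of its share to at most $\eta$ times its initial norm. A stage then has the form

$$r^{(j)}=\sum_{i=1}^p w_i^{(j)}\big(Q_ir^{(j-1)}+e_i^{(j)}\big),\qquad e_i^{(j)}\in V_i,\quad \|e_i^{(j)}\|\le\eta\|P_ir^{(j-1)}\|.\tag{2}$$

The *guaranteed error* $E_k(\eta)$ is the supremum of $\|r^{(k)}\|$ over unit vectors $r^{(0)}$ and errors allowed by (2). We write $E_k^{\mathbb C}(\eta)$ when these vectors may be complex, with $A$ still real. This amounts to solving for two real right-hand sides together and using Frobenius norms. Clearly $E_k\le E_k^{\mathbb C}$.

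Define

$$S(w)=\sum_iw_iP_i,\qquad \lambda=\max_w\lambda_{\min}(S(w))>0.\tag{3}$$

The best constant weights guarantee exactly $(1-(1-\eta)\lambda)^k$ (see Supplementary Information, Section S.1). We compare this with the best scheduled rate

$$\rho(\eta)=\sup_{\text{schedules}}\ \limsup_{k\to\infty}\ -\frac1k\log E_k(\eta),$$

and with its complex counterpart $\rho^{\mathbb C}(\eta)\le\rho(\eta)$.

A special form of inexactness arises when every agent returns $\omega$ times its exact correction. With $S_j=S(w^{(j)})$, this gives

$$r^{(k)}=T_k(\omega)r^{(0)},\qquad T_k(\omega)=(I-\omega S_k)\cdots(I-\omega S_1).\tag{4}$$

Such a run satisfies (2) whenever $|1-\omega|\le\eta$.

The matrix polynomial $T_k$ is a contraction on the complex disc $|1-\omega|\le1$. Its derivative at $\omega=0$ depends only on the sum of the weight vectors, and not on their order. Interpolation carries this information from $\omega=0$ to the values at which the algorithm runs (Section S.2). Conversely, three agents can imitate the rational functions that are extremal for this interpolation problem (Section S.3).

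## Results

The first result limits every schedule on every problem.

**Theorem 1.** *For every partitioned matrix, every schedule, every $k\ge1$ and every $0<\eta<1$,*

$$E_k(\eta)\ge(\eta/2)^{k\lambda},\qquad E_k^{\mathbb C}(\eta)\ge\eta^{k\lambda}.$$

*If stage $j$ has its own prescribed tolerance $\eta_j\in(0,1)$, the bounds become $\prod_j(\eta_j/2)^\lambda$ and $\prod_j\eta_j^\lambda$.*

When only one agent is active per stage, the complex bound is a special case of the inequality in [13]. The next theorem shows that three agents can approach it on arbitrarily ill-conditioned problems.

**Theorem 2.** *For every $p\ge3$ and $\varepsilon>0$, there are a nonsingular matrix with $p$ blocks and $\lambda\le\varepsilon$, and a schedule of $k\le1/\lambda$ stages with positive weights, such that*

$$E_k^{\mathbb C}(\eta)\le\eta+\varepsilon\qquad\text{for all }0\le\eta<1.$$

No such problem exists for two agents when $\varepsilon$ is small.

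**Theorem 3.** *If $p=2$, $\lambda\le1/4$ and $0\le\eta<1$, then each of $\rho(\eta)$ and $\rho^{\mathbb C}(\eta)$ equals*

$$2\,\frac{1-\eta}{1+\eta}\,\lambda+O(\lambda^2),$$

*with an absolute implied constant. Alternating between the agents achieves a rate of this form.*

The leading term is the classical SOR rate at $\omega=1-\eta$ [4]. The theorem adds that no schedule improves it and no admissible errors spoil it.

Repeating the schedule of Theorem 2 gives a rate of at least $\lambda\log(1/(\eta+\varepsilon))$ when $\eta+\varepsilon<1$. The three theorems therefore give Table 1.

| Weights | Real right-hand side | Complex right-hand side |
|---|---|---|
| Constant, $p\ge2$ | $1-\eta$ | $1-\eta$ |
| Scheduled, $p=2$ | $2(1-\eta)/(1+\eta)$ | $2(1-\eta)/(1+\eta)$ |
| Scheduled, any fixed $p\ge3$ | between $\log(1/\eta)$ and $\log(2/\eta)$ | $\log(1/\eta)$ |

**Table 1.** The supremum of (guaranteed rate)$/\lambda$ over problems with $p$ blocks and $\lambda\le\delta$, in the limit $\delta\to0$, for $0<\eta<1$.

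For the relaxed iteration (4), the real constant can be found exactly. For $0<\alpha<\beta<2$, put

$$s(\omega)=\frac{\omega}{2-\omega},\qquad \kappa=\frac{s(\alpha)}{s(\beta)},\qquad C(\alpha,\beta)=2s(\alpha)K(\kappa),\tag{5}$$

where $K(\kappa)=\int_0^1[(1-t^2)(1-\kappa^2t^2)]^{-1/2}dt$.

**Theorem 4.** *Let $0<\alpha<\beta<2$ and $C=C(\alpha,\beta)$.*

*(i) There is a probability measure $\nu$ on $[\alpha,\beta]$, depending only on the interval, such that for every partitioned matrix, every schedule and every $k\ge1$,*

$$\int\log\|T_k(\omega)\|\,d\nu(\omega)\ \ge\ -C\,\lambda_{\min}(S_1+\dots+S_k)\ \ge\ -Ck\lambda .$$

*(ii) For every $p\ge3$ and $0<\varepsilon<C$, there are a nonsingular matrix with $p$ blocks and $\lambda\le\varepsilon$, and a schedule of $k\ge1$ stages with positive weights, such that*

$$\max_{\alpha\le\omega\le\beta}\|T_k(\omega)\|\le e^{-(C-\varepsilon)k\lambda}.$$

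**Example 1: Orthogonal blocks.** If the $V_i$ are mutually orthogonal, then $\lambda=1/p$. Visiting each agent once gives error $\eta$ in $1/\lambda$ stages. Theorem 2 thus says that three strongly coupled agents can perform almost as well as $1/\lambda$ uncoupled agents visited in turn.

**Example 2: The cost of the inner solver.** A linearly convergent solver needs work proportional to $\log(1/\eta)$ to certify tolerance $\eta$. Assign a run the cost $c=\sum_j\log(1/\eta_j)$, and suppose that all $\eta_j\le1/2$. Since $\eta_j/2\ge\eta_j^2$, Theorem 1 gives a guaranteed error of at least $e^{-2\lambda c}$. The best constant weights with $\eta=1/2$ already guarantee $e^{-\lambda c/(2\log2)}$. In this cost model, scheduling both weights and tolerances improves the exponent by a factor of at most $4\log2<3$.

**Example 3: SOR in any order.** Let $G=A^{\mathsf T}A$ with $A$ nonsingular, and let $D$ be the block diagonal of $G$. The block SOR matrix $\mathcal L_\omega$, in any ordering, is similar to $T_p(\omega)$ for a schedule that visits each agent once. Also, $\sum_iP_i=AD^{-1}A^{\mathsf T}$ is similar to $D^{-1}G$. Apply Theorem 4(i) to $N$ sweeps and divide by $N$. Gelfand's formula and Fatou's lemma give

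$$\int\log\operatorname{spr}(\mathcal L_\omega)\,d\nu(\omega)\ge-C(\alpha,\beta)\,\lambda_{\min}(D^{-1}G),$$

where $\operatorname{spr}$ is the spectral radius. Like Kahan's bound $\operatorname{spr}(\mathcal L_\omega)\ge|1-\omega|$ [17], this needs no assumption on the ordering. Unlike that bound, it reflects the conditioning of $G$.

## Discussion

With exact solves and at least three agents, the gain from scheduling is unbounded over the class of problems. The gain is fragile, however. The ceiling grows only linearly in the number of digits to which the sub-problems are solved. The cost of a linearly convergent inner solver grows in the same way, which explains Example 2.

The results have three limitations. First, the lower bounds concern worst-case guarantees of schedules fixed in advance, and do not cover weights chosen from the observed residual. Second, Theorems 2 and 4(ii) concern specially constructed matrices whose dimension depends on $\varepsilon$. They do not promise acceleration for a given LIP. Third, for one real right-hand side with general errors and $p\ge3$, we determine the constant in Table 1 only to within an additive $\log2$.

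## Conclusions

The benefit of scheduling the PRP weights in advance changes sharply between two and three agents. As $\lambda\to0$, two agents gain at most a factor of two over the best constant weights. For three or more, the largest possible gain is asymptotic to $\log(1/\eta)$ as the tolerance $\eta$ tends to zero. For a common real relaxation factor ranging over an interval, the extremal constant is (5), and three agents suffice to approach it.

## Supplementary Information

### S.1 Two properties of inexact stages

**Lemma S.1.** *For constant weights $w$,*
$$E_k(\eta)=E_k^{\mathbb C}(\eta)=\big(1-(1-\eta)\lambda_{\min}(S(w))\big)^k.$$
*In particular, no stage of any schedule increases the error.*

*Proof.* Put $S=S(w)$ and $T=(I-S)+\eta S$. For a stage $r\mapsto r^+$ and any vector $z$, the Cauchy–Schwarz inequality gives

$$|\langle z,r^+\rangle|\le|\langle z,(I-S)r\rangle|+\eta\sum_iw_i\|P_iz\|\|P_ir\|\le\langle z,Tz\rangle^{1/2}\langle r,Tr\rangle^{1/2}.$$

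Hence $\|r^+\|\le\|T\|\|r\|$. Equality holds at every stage if $r^{(0)}$ is an eigenvector for $\lambda_{\min}(S)$ and $e_i=\eta P_ir$. ∎

**Lemma S.2.** *Every schedule satisfies $E_k^{\mathbb C}(\eta)\le\|T_k(1)\|+\eta$.*

*Proof.* Consider the recursion in (2) with arbitrary $e_i^{(j)}\in V_i$, and put

$$\mathcal Q=\sum_{j\le k}\sum_iw_i^{(j)}\|P_ir^{(j-1)}\|^2,\qquad \mathcal E=\sum_{j\le k}\sum_iw_i^{(j)}\|e_i^{(j)}\|^2.$$

Convexity of the squared norm and the orthogonality $Q_ir\perp e_i$ give

$$\|r^{(k)}\|^2\le\|r^{(0)}\|^2-\mathcal Q+\mathcal E.\tag{S.1}$$

The sequence $r^{(j)}-T_j(1)r^{(0)}$ obeys the same recursion, with the same errors, and starts at zero. Thus (S.1) also gives $\|r^{(k)}-T_k(1)r^{(0)}\|^2\le\mathcal E$.

Now take an admissible run with $\|r^{(0)}\|=1$, so that $\mathcal E\le\eta^2\mathcal Q$. We may assume $\|r^{(k)}\|\ge\eta$. Then (S.1) yields $(1-\eta^2)\mathcal Q\le1-\eta^2$. Hence $\mathcal E\le\eta^2$, and the triangle inequality completes the proof. ∎

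### S.2 The lower bounds

Let $\Sigma=\{z:0\le\operatorname{Re}z\le1\}$. We use Hirschman's inequality ([18]; see also [13, Theorem 3.1]). If $g$ is continuous on $\Sigma$, holomorphic inside, and $|g|\le1$, then for $0<x<1$,

$$\log|g(x)|\le\int_{\mathbb R}\frac{\sin\pi x}{2(\cosh\pi t+\cos\pi x)}\log|g(1+it)|\,dt.\tag{S.2}$$

Let $\mu$ be the probability measure on $\mathbb R$ with density $\pi/(2\cosh\pi t+2)$.

**Lemma S.3.** *Let $\omega_1,\dots,\omega_k$ be holomorphic near $\Sigma$, with $|1-\omega_j|\le1$ on $\Sigma$, $\omega_j(0)=0$ and $\omega_j'(0)=c_j>0$. Put $\mathcal T(z)=(I-\omega_k(z)S_k)\cdots(I-\omega_1(z)S_1)$. Then*

$$\int\log\|\mathcal T(1+it)\|\,d\mu(t)\ge-\lambda_{\min}\Big(\sum_jc_jS_j\Big)\ge-\lambda\sum_jc_j.$$

*Proof.* Each $S_j$ is symmetric with spectrum in $[0,1]$. The eigenvalues of the normal matrix $I-\omega_j(z)S_j$ therefore lie on the segment from $1$ to $1-\omega_j(z)$. Hence $\|\mathcal T\|\le1$ on $\Sigma$.

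Let $v$ be a real unit eigenvector for $\ell=\lambda_{\min}(\sum_jc_jS_j)$. Then

$$g(z)=v^{\mathsf T}\mathcal T(z)v=1-\ell z+O(z^2).$$

Multiply (S.2) by $-1/x$ and let $x\downarrow0$. The integrand is nonnegative, so Fatou's lemma gives $\int-\log|g(1+it)|\,d\mu\le\ell$. Since $|g|\le\|\mathcal T\|$, the first inequality follows. The second holds because $\sum_jc_jS_j=(\sum_jc_j)S(\bar w)$ for a probability vector $\bar w$. ∎

*Proof of Theorem 4(i).* Write $K=K(\kappa)$ and $\kappa'=\sqrt{1-\kappa^2}$. The Jacobi elliptic functions satisfy [19, §16.21]

$$\operatorname{Re}\operatorname{sn}(x+iy,\kappa)=\frac{\operatorname{sn}(x,\kappa)\operatorname{dn}(y,\kappa')}{\operatorname{cn}^2(y,\kappa')+\kappa^2\operatorname{sn}^2(x,\kappa)\operatorname{sn}^2(y,\kappa')}$$

and $\operatorname{sn}(K+iy,\kappa)=1/\operatorname{dn}(y,\kappa')\in[1,1/\kappa]$.

Thus $\phi(z)=s(\alpha)\operatorname{sn}(Kz,\kappa)$ has nonnegative real part on $\Sigma$, away from its poles. It maps the line $\operatorname{Re}z=1$ into $[s(\alpha),s(\beta)]$. The function

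$$\omega_{\alpha,\beta}(z)=\frac{2\phi(z)}{1+\phi(z)}$$

is therefore holomorphic near $\Sigma$, with removable singularities at the poles of $\phi$. It satisfies $|1-\omega_{\alpha,\beta}|\le1$ on $\Sigma$, vanishes at $0$ with derivative $C$, and maps $\operatorname{Re}z=1$ into $[\alpha,\beta]$. Apply Lemma S.3 with every $\omega_j=\omega_{\alpha,\beta}$, and let $\nu$ be the image of $\mu$ under $t\mapsto\omega_{\alpha,\beta}(1+it)$. ∎

*Proof of Theorem 1.* In Lemma S.3, some $t$ satisfies $\|\mathcal T(1+it)\|\ge\exp(-\lambda\sum_jc_j)$. This matrix describes an admissible run if $|1-\omega_j(1+it)|\le\eta_j$ for every $j$.

For the complex bound, take $\omega_j(z)=1-\eta_j^z$, so that $c_j=\log(1/\eta_j)$.

For the real bound, take $\omega_j=\omega_{1-\eta_j,1+\eta_j}$, which is real on $\operatorname{Re}z=1$. It remains to estimate $c_j$. With $a=(1-\eta)/(1+\eta)$, the substitution $s=(1-y)/(1+y)$ gives

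$$C(1-\eta,1+\eta)=\int_0^a\frac{2\,ds}{\sqrt{(1-s^2/a^2)(1-a^2s^2)}}=\int_\eta^1\frac{(1-\eta^2)\,dy}{\sqrt{(y^2-\eta^2)(1-\eta^2y^2)}}.$$

Since $1-\eta^2\le\sqrt{1-\eta^2y^2}$, this is at most $\operatorname{arccosh}(1/\eta)<\log(2/\eta)$. ∎

### S.3 The construction with three agents

Write $[X]$ for the orthogonal projection onto a subspace $X$. We use the fact that, in finite dimension, $([X_q]\cdots[X_1])^N\to[X_1\cap\dots\cap X_q]$ in norm [20].

The nested subspaces and separated scales in the next proof follow [16, Lemmas 2.1 and 2.2], which build on [14,15]. The last step is added to make the blocks linearly independent.

**Lemma S.4.** *Let $g_1,\dots,g_J$ be unit vectors in a Euclidean plane $U$, and let $\varepsilon'>0$. There are a finite-dimensional Euclidean space $F\supset U$ and linearly independent subspaces $F_1,F_2,F_3$ with sum $F$ and $F_1,F_2\perp U$, with the following property. For each $j$, some finite product $\Phi_j$ of the projections $[F_i^\perp]$ satisfies*
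$$\|(\Phi_j-g_jg_j^{\mathsf T})|_U\|<\varepsilon'.$$

*Proof.* Let $X=U\oplus\mathbb R^J$, and let $z_1,\dots,z_J$ be the standard basis of the second summand. Put

$$Y_j=\operatorname{span}\{g_l+t_lz_l:l\le j\},$$

and choose the $t_j>0$ inductively as follows. At $t_j=0$, the spanning vectors are independent and $Y_j\cap U=\mathbb Rg_j$. Hence some power of $[U][Y_j]$ is within $\varepsilon'/3$ of $g_jg_j^{\mathsf T}$. By continuity, the same power has this property for some $t_j>0$.

Set $Y_0=\{0\}$ and $Y_{J+1}=X$. For an integer $N$, let $D$ act on $Y_l\ominus Y_{l-1}$ as the scalar $\exp(-N^{2(l-J-1)})$. The power of $D$ with exponent $N^{2(J-j)+1}$ acts there as $\exp(-N^{2(l-j)-1})$, so it tends to $[Y_j]$ as $N\to\infty$.

Identify $X$ with the first summand of $X\oplus X$, and let

$$Y=\{(D^{1/2}x,(I-D)^{1/2}x):x\in X\}.$$

Then $[X][Y][X]=D\oplus0$ and $X\cap Y=\{0\}$. For large $N$, each $g_jg_j^{\mathsf T}$ is therefore within $2\varepsilon'/3$ of a product of $[U]$, $[X]$ and $[Y]$.

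Finally, let $\Xi=[\Xi_1,\Xi_2,\Xi_3]$ have as its blocks orthonormal bases of $U^\perp$, $X^\perp$ and $Y^\perp$ in $X\oplus X$. It has full row rank, because $X\cap Y=\{0\}$. Append as new rows $t$ times a basis of $\ker\Xi$. For $t>0$ the resulting matrix is square and nonsingular. Let $F_i$ be the range of its $i$th block in $F=X\oplus X\oplus\mathbb R^{\dim\ker\Xi}$.

Then $F_1,F_2\perp U$. As $t\to0$, the three projections $[F_i^\perp]$ tend to $[U]\oplus I$, $[X]\oplus I$ and $[Y]\oplus I$. A sufficiently small $t$ proves the lemma. ∎

**Theorem S.5.** *Let $p\ge3$, let $\Omega\subset(0,2)$ be nonempty and compact, and let $\varepsilon,\sigma_1,\dots,\sigma_d>0$. Put*

$$B(s)=\prod_{l=1}^d\frac{\sigma_l-s}{\sigma_l+s},\qquad L=\sum_{l=1}^d\frac1{\sigma_l}.$$

*For every sufficiently small $\delta>0$, there are a nonsingular matrix with $p$ blocks and $\lambda\le\delta$, a unit vector $v$, and a schedule of $k\le L/\delta$ stages with positive weights, such that*

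$$\|T_k(\omega)-B(s(\omega))\,vv^{\mathsf T}\|<\varepsilon\qquad(\omega\in\Omega).$$

*Proof.* Write $s=s(\omega)$. Every approximation below is uniform on $\Omega$, and no choice depends on $\omega$. We repeatedly use the following telescoping estimate. If contractions preserving a subspace $W$ are replaced by contractions of the ambient space, the error of their product on $W$ is at most the sum of the individual errors on $W$.

Let $W=\mathbb R^3$ have orthonormal basis $v,f_1,f_2$, and let $U=\operatorname{span}(f_1,f_2)$.

*Step 1: A planar flow produces $B$.* For $0\le t\le1$, consider the semicircle $\gamma(t)=tv+\sqrt{t(1-t)}\,f_1$. Put $\xi=\gamma'$ on $(0,1)$. Since $\langle\gamma,v\rangle=\|\gamma\|^2=t$, we have $\langle\xi,v\rangle=1$ and $\langle\xi,\gamma\rangle=1/2$. For $\sigma>0$, the curve $y(t)=v-\frac{2s}{\sigma+s}\gamma(t)$ therefore satisfies

$$y'=-\frac{2s}{\sigma}\,\xi\xi^{\mathsf T}y,\qquad y(0)=v,\qquad y(1)=\frac{\sigma-s}{\sigma+s}\,v.$$

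The propagator from time $\tau$ to time $1-\tau$ is a contraction. Because $\|\gamma(\tau)\|=\|\gamma(1-\tau)-v\|=\sqrt\tau$, it sends $v$ to within $4\sqrt\tau$ of $y(1)$.

On $[\tau,1-\tau]$ the function $\xi$ is continuous. Freezing it on a fine partition approximates the propagator by a product of factors $\exp(-2sh\,\xi\xi^{\mathsf T})$, whose parameters $h$ sum to $(1-2\tau)/\sigma$. Concatenate these products for $\sigma_1,\dots,\sigma_d$. We obtain numbers $h_j>0$ and vectors $\xi_j=v+c_jf_1$ such that

$$\sum_{j=1}^Jh_j<L,\qquad \big|v^{\mathsf T}e^{-2sh_J\xi_J\xi_J^{\mathsf T}}\cdots e^{-2sh_1\xi_1\xi_1^{\mathsf T}}v-B(s)\big|<\varepsilon/4.$$

*Step 2: One direction of decay suffices.* For $M>\max_j|c_j|$, define

$$\zeta=v+Mf_2,\qquad Z(h)=e^{-2sh\,\zeta\zeta^{\mathsf T}},$$

$$g_j=\sqrt{1-c_j^2/M^2}\,f_1+\frac{c_j}Mf_2,\qquad \Pi_j=vv^{\mathsf T}+g_jg_j^{\mathsf T}.$$

Then $\zeta_j:=\Pi_j\zeta=v+c_jg_j$. For fixed $M$,

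$$\Pi_jZ(h_j/N)\Pi_j=\Pi_j-\frac{2sh_j}{N}\zeta_j\zeta_j^{\mathsf T}+O(N^{-2}),$$

so the $N$th power of this matrix tends to $e^{-2sh_j\zeta_j\zeta_j^{\mathsf T}}\Pi_j$. As $M\to\infty$, we have $\zeta_j\to\xi_j$, and $\Pi_j$ tends to the projection onto $\operatorname{span}(v,f_1)$.

Choose $M$ and then $N$ large. This gives a product $\mathcal M$ of $N_0$ factors, each of the form $\Pi_j$ or $Z(h)$, with

$$|v^{\mathsf T}\mathcal Mv-B(s)|<\varepsilon/2.\tag{S.3}$$

Its parameters $h$ still sum to a number $L_0<L$.

*Step 3: The matrix.* Fix $0<\varepsilon'<\varepsilon/(4N_0+8)$ and apply Lemma S.4 to the $g_j$. Form the orthogonal sum

$$H=\mathbb Rv\oplus F\oplus\mathbb Ru\oplus\mathbb R^{p-3}\supset W,$$

where $u$ is a new unit vector. For $\theta=\delta\|\zeta\|^2<1$, the vectors

$$a_\pm=\sqrt{1-\theta}\,u\pm\sqrt\delta\,\zeta$$

are unit vectors orthogonal to $F_1$ and $F_2$. Put

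$$V_1=F_1\oplus\mathbb Ra_+,\qquad V_2=F_2\oplus\mathbb Ra_-,\qquad V_3=F_3,$$

and let $V_4,\dots,V_p$ be the coordinate axes of $\mathbb R^{p-3}$.

For $\delta>0$, these spaces span $H$ and their dimensions sum to $\dim H$. Their bases thus form a nonsingular matrix $A$. Moreover, $\|P_iv\|^2\le\delta$ for every $i$, so $\lambda\le\delta$. The projections $P_i$ are continuous at $\delta=0$.

*Step 4: The projections cost a bounded number of stages.* At $\delta=0$, the $V_i$ span $v^\perp$. Some power of $Q_p\cdots Q_1$ is then within $\varepsilon'$ of $vv^{\mathsf T}$ on $H$. Also at $\delta=0$, the operators $Q_1,Q_2,Q_3$ fix $v$ and act on $F$ as the $[F_i^\perp]$. The product corresponding to $\Phi_j$ is therefore within $\varepsilon'$ of $\Pi_j$ on $W$.

In these finitely many products, replace each $Q_i$ by $N'$ consecutive stages that give all the weight to agent $i$. These stages apply

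$$(I-\omega P_i)^{N'}=Q_i+(1-\omega)^{N'}P_i.$$

Choose $N'$ large. By continuity, for all small $\delta$ we obtain schedules that approximate $vv^{\mathsf T}$ on $H$, and each $\Pi_j$ on $W$, to within $2\varepsilon'$. Their lengths do not depend on $\delta$.

*Step 5: The factor $Z(h)$ costs at most $h/\delta$ stages.* On $W\oplus\mathbb Ru$ we have $P_1=a_+a_+^{\mathsf T}$ and $P_2=a_-a_-^{\mathsf T}$. The two-stage operator $\mathcal L=(I-\omega P_2)(I-\omega P_1)$ fixes $W\cap\zeta^\perp$ pointwise and preserves $\operatorname{span}(\zeta,u)$. On this plane,

$$\det\mathcal L=(1-\omega)^2,\qquad \operatorname{tr}\mathcal L=2-2\omega+\omega^2(1-2\theta)^2.$$

Its eigenvalues consequently satisfy $(1-\mu_1)(1-\mu_2)=4\omega^2\theta(1-\theta)$.

At $\delta=0$ they are $\mu_1=1$ and $\mu_2=(1-\omega)^2$, with eigenvectors $\zeta$ and $u$. They are uniformly separated on $\Omega$, so the spectral projections converge uniformly as $\delta\to0$, and

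$$\mu_1=1-4s\theta+o(\theta).$$

It follows that $\mu_1^{\lfloor h/(2\delta)\rfloor}\to e^{-2sh\|\zeta\|^2}$ and $\mu_2^{\lfloor h/(2\delta)\rfloor}\to0$. Hence $\mathcal L^{\lfloor h/(2\delta)\rfloor}\to Z(h)$ on $W$.

*Step 6: Assembly.* Run the schedule for $vv^{\mathsf T}$, then those for the factors of $\mathcal M$, and then the one for $vv^{\mathsf T}$ again. The first approximation holds on all of $H$, and $vv^{\mathsf T}$ maps $H$ into $W$. For small $\delta$, telescoping gives

$$\|T_k(\omega)-vv^{\mathsf T}\mathcal Mvv^{\mathsf T}\|\le2(N_0+2)\varepsilon'<\varepsilon/2.$$

Together with (S.3), this is the required estimate. The number of stages is at most $L_0/\delta+O(1)$, which is at most $L/\delta$ for small $\delta$. Finally, the estimate is strict and $\Omega$ is compact, so it survives a small perturbation that makes every weight positive. ∎

*Proof of Theorem 2.* Apply Theorem S.5 with $\Omega=\{1\}$, $d=1$, $\sigma_1=1$ and a small $\delta\le\varepsilon$. Then $B(s(1))=0$ and $L=1$. Thus $\|T_k(1)\|<\varepsilon$ and $k\le1/\delta\le1/\lambda$. Now apply Lemma S.2. ∎

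*Proof of Theorem 4(ii).* Put $K'=K(\kappa')$. We use Zolotarev's classical rational functions, whose zeros are

$$\sigma_l=\frac{s(\alpha)}{\operatorname{dn}\big((2l-1)K'/(2d),\,\kappa'\big)},\qquad l=1,\dots,d.$$

For these zeros, $|B(s)|\le2e^{-\pi dK/K'}$ on $[s(\alpha),s(\beta)]$. See [21] for the zeros and [22, Corollary 3.2] for the bound, which is stated there for $\max|B|^2$.

Since $\int_0^{K'}\operatorname{dn}(y,\kappa')\,dy=\pi/2$, convergence of the Riemann sums gives

$$L=\frac{\pi d}{2s(\alpha)K'}\,(1+o(1))\qquad(d\to\infty).$$

Apply Theorem S.5 on $[\alpha,\beta]$ with accuracy $e^{-\pi dK/K'}$ and a small $\delta\le\varepsilon$. Then $k\lambda\le L$ and

$$\max_{\alpha\le\omega\le\beta}\|T_k(\omega)\|\le3e^{-\pi dK/K'}=e^{-(C+o(1))L}.$$

A sufficiently large $d$ proves the claim. ∎

### S.4 Two agents

*Proof of Theorem 3.* Put $a=(1-\eta)/(1+\eta)$. By the two-subspace decomposition [23], $H$ is an orthogonal sum of lines and planes invariant under $P_1$ and $P_2$. Each line lies in $V_1$ or $V_2$. On each plane, $P_1$ and $P_2$ project onto two lines at an angle $\theta'\in(0,\pi/2)$.

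On such a plane, $S(w)$ has trace $1$ and determinant $w_1w_2\sin^2\theta'$. Its smaller eigenvalue is maximized by equal weights, where it equals $\sin^2(\theta'/2)$. On the lines, equal weights give an eigenvalue of at least $1/2$. As $\lambda\le1/4$, there is at least one plane, and $\lambda=\sin^2(\theta/2)$ for the smallest angle $\theta$.

*The rate of alternation.* Every real or complex $r$ in $H$ satisfies

$$\sin\theta\,\|r\|\le\|P_1r\|+\|P_2r\|.\tag{S.4}$$

On a plane, this follows by expanding $r$ in the basis dual to the two unit direction vectors, whose members have norm $1/\sin\theta'$. On a line it is immediate, and Minkowski's inequality extends it to $H$.

Let the agents alternate, with agent $i_j$ active at stage $j$. Put

$$q_j=\|P_{i_j}r^{(j-1)}\|,\qquad N_j=\|r^{(j)}\|^2,\qquad \Psi_j=N_j+\eta N_{j-1}.$$

By (2), $N_{j-1}-N_j\ge(1-\eta^2)q_j^2$ and $\|P_{i_j}r^{(j)}\|\le\eta q_j$. For $j\ge2$, inequality (S.4) gives

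$$N_{j-1}\sin^2\theta\le(q_j+\eta q_{j-1})^2\le(1+\eta)(q_j^2+\eta q_{j-1}^2)\le\frac{\Psi_{j-1}-\Psi_j}{1-\eta}.$$

Since $\Psi_j\le(1+\eta)N_{j-1}$, we obtain $\Psi_{j-1}\ge(1+a\sin^2\theta)\Psi_j$. Therefore

$$\rho^{\mathbb C}(\eta)\ge\tfrac12\log\big(1+4a\lambda(1-\lambda)\big)=2a\lambda+O(\lambda^2).$$

*No schedule does better.* Use the admissible run (4) with $\omega=1-\eta$, in a plane of angle $\theta$. Choose orthonormal $u,v$ so that the two lines are spanned by $\sqrt{1-\lambda}\,u\pm\sqrt\lambda\,v$. Write

$$r=x\big(v+\varphi\sqrt{\lambda/(1-\lambda)}\,u\big),$$

and start from $x=1$, $\varphi=0$. A stage with $\tau=w_1-w_2$ gives

$$x_+=x[1-\omega\lambda(1+\tau\varphi)],\qquad x_+\varphi_+=x[\varphi-\omega(1-\lambda)(\varphi+\tau)].$$

In the variables $y_1=x(1+\varphi)$ and $y_2=x(1-\varphi)$, the update is

$$y_1^+=(1-\omega w_1)y_1+\omega(1-2\lambda)w_2y_2,$$

and symmetrically for $y_2$. Its coefficients are nonnegative. By induction, $|\varphi|\le1$ and $x_+\ge x/2>0$ at every stage. In particular, $\varphi_+=\eta\varphi-\omega\tau+O(\lambda)$, with an absolute constant.

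Now use the identity

$$\tfrac12\big[\varphi^2-(\eta\varphi-\omega\tau)^2\big]+\omega a\tau^2-\omega\tau\varphi=\tfrac12(1-\eta^2)(\varphi-a\tau)^2\ge0.$$

Together with $\tau^2\le1$ and $\omega(1+a)=2a$, it yields

$$-\log(x_+/x)\le2a\lambda+\tfrac\lambda2(\varphi^2-\varphi_+^2)+O(\lambda^2).$$

The middle terms telescope to a nonpositive number, because $\varphi$ starts at zero. Since $\|r\|\ge x$, every schedule satisfies $-\log E_k(\eta)\le k(2a\lambda+O(\lambda^2))$. Thus $\rho(\eta)\le2a\lambda+O(\lambda^2)$, and the inequality $\rho^{\mathbb C}\le\rho$ completes the proof. ∎
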